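# Counting in Ontology-based Data Access: A Tame–Wild Classification of Atomic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Atomic queries mediated by $\mathcal{ALC}$-ontologies correspond to constraint satisfaction problems (CSPs), so each of them is in PTime or coNP-complete. Functional roles are known to destroy this dichotomy and to make containment and rewritability undecidable. We determine which uses of counting have this effect, for $\mathcal{ALCQI}$ under the unique name assumption. A *counting signature* lists the roles that an ontology may count, with their domains, ranges, and global cardinality bounds. A simple graph criterion divides all signatures into *tame* and *wild* ones.

We prove three results. First, Boolean atomic queries over a tame signature have a PTime/coNP dichotomy, and their containment, FO-rewritability, and datalog$^{\neq}$-rewritability are decidable. Second, over every wild signature they realize all coNP problems up to polynomial-time Turing reductions, and unless PTime = NP, all four properties fail. Third, unary atomic queries have a dichotomy over non-recursive signatures and, assuming the Exponential Time Hypothesis (ETH), over no others. Under ETH, a single functional role already yields an explicit unary query of intermediate complexity.

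## 1 Introduction

An ontology-mediated query combines a database query with a logical theory, which is used to complete the data. Its cost depends on how the two interact, and a worst-case bound for the whole ontology language says little about it. One would like to classify each query separately. Is it tractable, and can a relational or datalog engine evaluate it?

Bienvenu, ten Cate, Lutz, and Wolter [6] showed that Boolean atomic queries with $\mathcal{ALC}$-ontologies are exactly the complements of CSPs, and gave a similar correspondence for unary atomic queries. They deduced that containment and rewritability are decidable. By the theorem of Bulatov and Zhuk [9, 23], these queries also have a PTime/coNP dichotomy. All of this fails for $\mathcal{ALCF}$, which adds functional roles [6, 21].

Counting is common in ontologies, and it comes in different forms:

- A hand has five fingers, and each finger belongs to one hand.
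- An employee reports to one other employee.
- A person has one mother and one father.

The aim of this paper is to determine which forms permit a classification of queries. The three statements above represent the three cases in the following table. The dichotomies hold for all ontologies with the given pattern of counting, whatever else they say.

| Counting signature | Boolean atomic queries | Unary atomic queries |
|---|---|---|
| non-recursive | dichotomy | dichotomy |
| recursive and tame | dichotomy | none, under ETH |
| wild | none, unless PTime = NP | none, unless PTime = NP |

In Section 3, we restore the connection to CSPs. Queries with counting need not be preserved under homomorphisms, so they cannot in general be expressed as complements of CSPs. We associate with each Boolean query a constraint language whose values are *sets* of types and whose relations have a $\forall\exists$ form. This language determines the complexity of the query on instances in which the strongly connected components of the counted edges have bounded treewidth. The instances themselves may have unbounded treewidth.

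In Section 4, we show that over a tame signature, these components contain at most one cycle. This gives the dichotomy and the decision procedures. In Section 5, we show that every other signature can simulate arbitrary functional roles, so the criterion is exact.

In Section 6, we turn to unary queries. With counting, an answer variable can select one long path and impose a constraint on that path alone. We use this to construct a query that captures satisfiability with $O(\log^2 n)$ variables. We also prove the dichotomy for non-recursive signatures, where no long counted paths exist.

**Related Work.** The absence of a dichotomy for $\mathcal{ALCF}$ is due to Lutz and Wolter [21], and undecidability results appear in [2, 6, 7, 21]. Our Lemma 6 adapts their technique of recognizing grid cells by guessed colors. The new point in Section 5 is that every wild signature suffices. Hernich, Lutz, Papacchini, and Wolter [15] prove dichotomies for ontologies of depth one with counting. They quantify over all queries and do not fix a data schema, so their results and ours are incomparable.

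Constraints presented by automata are studied in [10]. Guzmán-Pro and Martin [14] show that hard digraph CSPs remain hard on acyclic inputs of bounded depth, and Lemma 4 contains a similar layering step. Theorem 7 was suggested by [8, 16], where a single global constraint produces apparently intermediate problems. The upper bounds there depend on conjectures about polynomials or circuits, whereas ours is unconditional.

## 2 Preliminaries

**Ontologies and Queries.** A *role* is a role name $r$ or its inverse $r^-$. The concepts of $\mathcal{ALCQI}$ are built from concept names and $\top$ using $\neg$, $\sqcap$, and $(\geq n\,R.C)$ with $n\geq1$. The other constructors are abbreviations. An ontology is a finite set of concept inclusions. It *counts* $R$ if it contains a concept $(\geq n\,R.C)$ with $n\geq2$. In particular, declaring $R$ functional counts $R$.

An *instance* is a finite set of facts over a schema $\mathbf S$ of concept and role names. A *structure* may also have isolated elements. As in [6], distinct constants denote distinct elements. Models may be infinite. For atomic queries in $\mathcal{ALCF}$, this agrees with the finite-model semantics of [6].

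An *atomic query* (AQ) $Q=(\mathbf S,\mathcal O,A(x))$ returns the elements of an $\mathbf S$-instance $D$ that satisfy $A$ in all models of $\mathcal O$ and $D$. A *Boolean atomic query* (BAQ) has $\exists x\,A(x)$ in place of $A(x)$. Complexity always means data complexity. Containment concerns queries with the same $\mathbf S$. Both containment and rewritability range over all $\mathbf S$-instances. We write datalog$^{\neq}$ and UCQ$^{\neq}$ for datalog and unions of conjunctive queries with inequality.

**Counting Signatures.** A *counting signature* $\Sigma$ consists of:

- finitely many concept names, called *sorts*;
- finitely many role names, each with a domain sort and a range sort;
- a set $\mathcal C$ of *counted* roles among these names and their inverses;
- a bound $b(R)\in\{1,2,\dots,\infty\}$ for each of these names and inverses, finite only if $R\in\mathcal C$.

A *$\Sigma$-ontology* counts only roles from $\mathcal C$. It contains axioms stating that the sorts are disjoint, that the roles have their domains and ranges, and that no element has more than $b(R)$ $R$-successors. It is otherwise arbitrary and may use further concept and role names. We write $(\Sigma,\mathrm{AQ})$ and $(\Sigma,\mathrm{BAQ})$ for the resulting query languages.

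A list of roles *fits* if all have the same domain sort and each $R$ occurs at most $b(R)$ times. The digraph $G_\Sigma$ has vertex set $\mathcal C$ and an arc $R\to S$ whenever $R^-,S$ fit. A *fork* is a triple $(R;S_1,S_2)$ of counted roles such that $R^-,S_1,S_2$ fit. A *merge* is a triple $(R_1,R_2;S)$ of counted roles such that $R_1^-,R_2^-,S$ fit.

**Definition 1.** $\Sigma$ is *recursive* if $G_\Sigma$ has a cycle, possibly a loop. It is *wild* if one strongly connected component of $G_\Sigma$ contains all roles of some fork and of some merge. Otherwise it is *tame*.

These properties can be checked in polynomial time. Wild signatures are recursive.

**Example 1.** A role hasFinger from Hand to Finger, with bound 5 and inverse bound 1, gives a non-recursive signature. A functional role reportsTo on Employee gives a recursive tame signature, even if its inverse is counted without a bound. Two functional roles on one sort give a wild signature. So does a role attends from Student to Course, with bound 5 and inverse bound 30.

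A *link* of a structure $D$ is a triple $(a,R,c)$ such that $R(a,c)$ holds in $D$. Its *reverse* is $(c,R^-,a)$, and it is *counted* if $R\in\mathcal C$. A role fact is counted if one of its two links is. The *components* of $D$ are the strongly connected components of the digraph of counted links. The *counting width* of $D$ is the largest treewidth of the graph formed by the counted facts inside one component.

We say that $D$ *obeys* $\Sigma$ if, at every element, the roles of $\Sigma$ on the outgoing links fit. A UCQ$^{\neq}$ $\varphi_\Sigma$ expresses that this fails.

**CSPs and Logic.** A *polymorphism* of a set $\Gamma$ of relations on a finite domain is an operation that preserves all of them coordinatewise. An identity has *height one* if each side contains exactly one function symbol. We use the following results; see [5] for a survey of the first three.

- **(F1)** $\Gamma$ has a *Siggers* polymorphism, satisfying $s(a,r,e,a)=s(r,a,r,e)$, iff it has a *cyclic* polymorphism, satisfying $f(x_1,\dots,x_p)=f(x_2,\dots,x_p,x_1)$, for some $p\geq2$ [3]. For finite $\Gamma$, the CSP is in PTime in this case and NP-complete otherwise [9, 23].
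- **(F2)** Let $\Gamma$ be finite. Suppose it has polymorphisms $v,w$ of arities 3 and 4 such that all seven expressions with one argument $y$ and all other arguments $x$ are equal. Then singleton arc consistency decides the CSP [4, 17]. Otherwise the CSP is not definable in finite-variable infinitary logic [1, 4].
- **(F3)** A finite template with an FO-definable CSP has *totally symmetric* polymorphisms of all arities, that is, ones that depend only on the set of their arguments [19]. If such polymorphisms exist, arc consistency decides the CSP [12, 13].
- **(F4)** Fix $k$. Structures of treewidth at most $k$ can be encoded in polynomial time as labeled binary trees, with a separate node representing each element. Formulas of monadic second-order logic (MSO), with quantifiers over sets of elements and of facts, translate effectively into tree automata [11]. Hence it is decidable whether an MSO-definable class of such structures is empty, and whether it is finite up to isomorphism.

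## 3 Counting and CSP

We first replace ontologies by coloring problems. A *local problem* $\Pi$ consists of a finite set $T$ of colors, a threshold $N\geq1$, a relation $E_r\subseteq T^2$ for each role name $r$, and a set of allowed profiles. The *profile* of an element $a$ under a coloring $t$ lists:

- the concept names that hold at $a$;
- the color $t(a)$;
- for each $R\in\mathcal C$ and $\tau\in T$, the number of $R$-successors of color $\tau$, truncated at $N$.

A coloring is *valid* if all role facts respect the $E_r$ and all profiles are allowed. A structure is *colorable* if it has a valid coloring. We call $\Pi$ *hereditary* if profiles remain allowed when concept names are removed or counts are decreased.

The *type* of an element in a model of $\mathcal O$ is the set of concepts that it satisfies, among the subconcepts of $\mathcal O$ and the concept names of the schema and query. The following standard lemma is proved in the appendix.

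**Lemma 1.** *From $\mathbf S$ and a $\Sigma$-ontology $\mathcal O$, one can compute a hereditary local problem whose valid colorings of a nonempty structure $D$ are exactly the assignments of types that occur in models of $\mathcal O$ and $D$.*

A BAQ $Q=(\mathbf S,\mathcal O,\exists x\,A(x))$ is false on $D$ iff $D$ is consistent with $\mathcal O\cup\{A\sqsubseteq\bot\}$. We write $\Pi_Q$ for the local problem of this ontology. Our questions are trivial for unsatisfiable ontologies, so we disregard them. Isolated elements then do not affect colorability.

**Blocks.** Fix a local problem $\Pi$ and a number $k\geq1$. A *block* is a structure whose elements are divided into *inner elements* and *ports*, and which has one of two forms.

1. The inner elements form one component, of counting width at most $k$, and all role facts are counted. Each port occurs in exactly one fact. This fact is a link to the port from an inner element, with a role $R\in\mathcal C$ such that $R^-\notin\mathcal C$.
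2. It consists of two ports and one fact $r(p,p')$, where $r,r^-\notin\mathcal C$.

A coloring of a block is valid if it respects the $E_r$ and the inner elements have allowed profiles.

Every $D$ of counting width at most $k$ decomposes into blocks. Each component gives a block of the first form, with one port for every counted link that leaves it. Each uncounted role fact gives a block of the second form. Let $h_\beta:\beta\to D$ be the natural map for such a block $\beta$. A coloring $t$ of $D$ is valid iff every $t\circ h_\beta$ is.

One could regard each block as a constraint on colors. The resulting CSP may be harder than $\Pi$, since it forgets that an element is inner in only one block and that the components are ordered acyclically. The next definition takes both into account.

**Definition 2.** Let $P=2^T$. For a block $\beta$, the relation $\rho_\beta$ consists of all maps $X:\beta\to P$ with the following property. *Every* choice of colors $t(p)\in X(p)$ at the ports extends to *some* valid coloring of $\beta$ with $t(a)\in X(a)$ at all inner elements. Let $\Gamma$ be the set of all $\rho_\beta$.

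**Example 2.** Consider 3-coloring, and a block with one inner element and two ports. As a relation on colors, this block has an NP-complete CSP. But a color that differs from two given colors always exists, so $\rho_\beta$ contains the constant tuple $(T,T,T)$.

**Lemma 2.** *A structure $D$ of counting width at most $k$ is colorable iff there is $X:D\to P$ with $X\circ h_\beta\in\rho_\beta$ for all blocks $\beta$ of $D$.*

*Proof.* Given a valid coloring $t$, take $X(a)=\{t(a)\}$. Conversely, order the components so that counted links between different components lead to earlier ones. Color them in this order, maintaining $t(a)\in X(a)$. The definition of $\rho_\beta$ makes each step possible. Blocks of the second form are then valid because they have only ports. ∎

The language $\Gamma$ may be infinite, and its relations are given succinctly by blocks. Thus (F1) does not apply directly.

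**Lemma 3.** *If $\Gamma$ has a Siggers polymorphism, then colorability of structures of counting width at most $k$ is in PTime.*

*Proof.* By (F1), $\Gamma$ has a cyclic polymorphism $f$, of arity $p$ say. Being a block with $X\in\rho_\beta$ is MSO-definable, and blocks have treewidth at most $k$. By (F4), there is a deterministic bottom-up tree automaton for this property. Let it have states $\Omega$, transition function $\delta$, and final states $\Omega_0$.

Each node carries a label $\sigma$ of the encoding and a value from $P$. Values are ignored at nodes that represent no element. Call a tree with its values removed a *shape*. Applying $f$ nodewise to $p$ accepted trees of one shape gives an accepted tree.

Define a finite template with sorts $P$ and $2^\Omega$ and the following relations, for leaves, other nodes, and the root:

- $(X,U)$ such that $\delta(\sigma,X)\in U$;
- $(X,U',U'',U)$ such that $\delta(\sigma,X,q',q'')\in U$ for all $q'\in U'$ and $q''\in U''$;
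- $U$ such that $U\subseteq\Omega_0$.

A tree is accepted iff its nodes can be given sets of states that satisfy these relations. Indeed, the run provides singleton sets, and any such sets contain the states of the run. By Lemma 2, colorability therefore reduces in polynomial time to the CSP of this template.

Extend $f$ to the second sort as follows. Let $f(U_1,\dots,U_p)$ be the set of states reached on trees $f(\theta_1,\dots,\theta_p)$, where the $\theta_j$ have a common shape and $\theta_j$ reaches a state in $U_j$. This operation is cyclic. It preserves the root relation by the observation above, and it preserves the leaf relations by taking one-node trees.

For the remaining relations, let $(X_j,U'_j,U''_j,U_j)$ satisfy the relation for $\sigma$, for $1\leq j\leq p$. Let $q'\in f(U'_1,\dots,U'_p)$ and $q''\in f(U''_1,\dots,U''_p)$ be witnessed by trees $\theta'_j$ and $\theta''_j$. Join $\theta'_j$ and $\theta''_j$ under a root labeled $(\sigma,X_j)$. The resulting trees have a common shape, and the $j$th reaches a state in $U_j$. Hence
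$$\delta(\sigma,f(X_1,\dots,X_p),q',q'')\in f(U_1,\dots,U_p).$$
So the template has a cyclic polymorphism. Passing to the product of its two sorts, we can apply (F1). ∎

For hardness, we represent a set of colors by a collection of elements that take these colors. We state the lemma for arbitrary identities, since Section 4 needs it twice more.

**Lemma 4.** *Let $\mathcal I$ be a finite system of height-one identities that cannot be satisfied by polymorphisms of $\Gamma$. Then there is a finite template $\mathfrak B$ whose polymorphisms cannot satisfy $\mathcal I$, and an FO-interpretation $I\mapsto D_I$ such that $D_I$ has counting width at most $k$ and is colorable iff $I\to\mathfrak B$.*

*Proof.* There are finitely many ways, say $h$, to interpret the symbols of $\mathcal I$ by operations on $P$. So a finite set $\mathcal B$ of blocks already witnesses the failure of $\mathcal I$. Let $m$ bound their numbers of ports, and put $M=mh+1$.

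A *level map* is a map $\ell:\beta\to\{1,\dots,M\}$ that is injective on ports and gives all inner elements a common level above those of the ports. The template $\mathfrak B$ has domain $P^M$. For each $\beta\in\mathcal B$ and each level map $\ell$, it has the relation
$$\rho_{\beta,\ell}=\{Y:\beta\to P^M\mid (Y(v)_{\ell(v)})_{v\in\beta}\in\rho_\beta\}.$$

Suppose that polymorphisms of $\mathfrak B$ satisfy $\mathcal I$. For each such polymorphism $f$ and each level $i$, define an operation $f_i$ on $P$ by applying $f$ to constant $M$-tuples and taking coordinate $i$. At each level these operations satisfy $\mathcal I$. Some $m+1$ levels carry the same operations. Every $\beta\in\mathcal B$ has a level map into these levels, so the common operations preserve $\rho_\beta$. This contradicts the choice of $\mathcal B$.

Given an instance $I$, we construct $D_I$ level by level, together with disjoint sets $V(x,i)$ for variables $x$ and levels $i$. Consider a constraint $\rho_{\beta,\ell}$ on variables $(x_v)_{v\in\beta}$. For *every* choice of elements $a_p\in V(x_p,\ell(p))$ at the ports, add a copy of $\beta$ with fresh inner elements and with each $p$ identified with $a_p$. Put the copy of each inner element $v$ into $V(x_v,\ell(v))$. Blocks without inner elements are treated last.

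The $a_p$ are distinct because their levels differ. Attaching a block adds no counted link that starts at an old element. Hence the components of $D_I$ are the copies of inner parts, and a coloring is valid iff it is valid on all copies. Every element is named by a term of bounded size over constraints of $I$. So $D_I$ has polynomial size and is FO-interpretable in $I$.

If $Y$ solves $I$, color $D_I$ level by level, using colors from $Y(x)_i$ on $V(x,i)$. This succeeds as in Lemma 2. Conversely, let $t$ be a valid coloring, and set $Y(x)_i=t(V(x,i))$. For each constraint, every choice of port colors from these sets is realized by some elements $a_p$. The copy attached to them provides the required extension. So $Y$ solves $I$. ∎

**Theorem 1.** *For every local problem and every $k\geq1$, colorability of structures of counting width at most $k$ is in PTime if $\Gamma$ has a Siggers polymorphism, and NP-complete otherwise. This criterion is decidable.*

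*Proof.* The first statement follows from Lemmas 3 and 4 and (F1). There are finitely many 4-ary operations on $P$. For each of them, the blocks $\beta$ such that it fails to preserve $\rho_\beta$ form an MSO-definable class. Apply (F4). ∎

## 4 Tame Signatures

Over a tame signature, consistency itself bounds the counting width. In the next lemma, each fact is one edge of an undirected multigraph.

**Lemma 5.** *If $\Sigma$ is tame and $D$ obeys $\Sigma$, then the counted facts inside any component contain at most one cycle. In particular, $D$ has counting width at most 2.*

*Proof.* Suppose that a component has two cycles. Its fundamental group at a vertex $v$ is then free of rank at least two.

The closed walks at $v$ along counted links generate this group. To see this, choose counted walks $p_u$ from $v$ to $u$ and $q_u$ from $u$ to $v$, for each vertex $u$, with $p_v$ empty. The group is generated by the elements $p_u\,e\,p_{u'}^{-1}$, for counted links $e$ from $u$ to $u'$. Each of these equals $(p_u\,e\,q_{u'})(p_{u'}q_{u'})^{-1}$.

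So two counted closed walks fail to commute, and they freely generate a subgroup. Their $2^n$ products of length $n$ have distinct reduced forms, and reduction only deletes links. Let $\Lambda$ be the digraph on the counted links with an arc $e\to e'$ if $e'$ starts where $e$ ends and is not the reverse of $e$. We have found $2^n$ walks of length $O(n)$ in $\Lambda$.

If every strongly connected component of $\Lambda$ were a single vertex or a simple cycle, there would be only polynomially many such walks. So one of them has more arcs than vertices. Within it, some vertex has two successors and some vertex has two predecessors. Since $D$ obeys $\Sigma$, mapping links to their roles is a homomorphism from $\Lambda$ to $G_\Sigma$. The two configurations map to a fork and a merge in one strongly connected component. Thus $\Sigma$ is wild. ∎

Every $\Pi_Q$-colorable structure obeys $\Sigma$. Theorem 1 with $k=2$ therefore gives our first main result.

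**Theorem 2.** *If $\Sigma$ is tame, every query in $(\Sigma,\mathrm{BAQ})$ is in PTime or coNP-complete, according to a decidable criterion.*

### 4.1 Query Containment

**Theorem 3.** *If $\Sigma$ is tame, containment in $(\Sigma,\mathrm{BAQ})$ is decidable.*

*Proof.* Let $\Pi=\Pi_Q$ and $\Pi'=\Pi_{Q'}$, with colors $T$ and $T'$. Then $Q\subseteq Q'$ iff every $\Pi'$-colorable structure is $\Pi$-colorable. Take $k=2$, and define $\rho_\beta$ from $\Pi$. We claim that containment holds iff there is a map $g:T'\to2^T$ such that $g\circ t'\in\rho_\beta$ for every block $\beta$ and every $\Pi'$-valid coloring $t'$ of $\beta$. By (F4), this condition is decidable.

If $g$ exists, containment follows from Lemmas 2 and 5.

Conversely, assume containment. Build a countable $\Pi'$-colored structure $U$ in $\omega$ stages. At each stage, consider every validly colored block and every injective color-preserving map from its ports to existing elements. Attach infinitely many copies of the block along this map.

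Each finite subset of $U$ lies in a finite substructure closed under counted links. That substructure has the same profiles as in $U$ and is $\Pi'$-colorable, hence $\Pi$-colorable. By compactness, $U$ has a $\Pi$-valid coloring.

Let $g(\tau')$ contain $\tau$ iff infinitely many elements have the colors $\tau'$ and $\tau$. Given $\beta$, $t'$, and a choice of port colors from $g\circ t'$, pick distinct elements that realize it. Infinitely many of the copies attached to them receive the same $\Pi$-coloring. This coloring is the extension required by $\rho_\beta$. ∎

### 4.2 FO- and Datalog-Rewritability

Even detecting a violation of functionality requires inequality, so the appropriate target is datalog$^{\neq}$. Call an instance a *cactus* if the cycles of its underlying multigraph are pairwise vertex-disjoint. Call it *critical* if it is not colorable but becomes so when any fact is deleted.

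**Theorem 4.** *Let $\Sigma$ be tame, let $Q\in(\Sigma,\mathrm{BAQ})$, and define $\Gamma$ from $\Pi_Q$ with $k=2$.*

1. *$Q$ is datalog$^{\neq}$-rewritable iff $\Gamma$ has polymorphisms $v,w$ as in (F2).*
2. *$Q$ is FO-rewritable iff $\Gamma$ has totally symmetric polymorphisms of all arities and there are finitely many critical cacti up to isomorphism. In this case, $Q$ is equivalent to a UCQ$^{\neq}$.*

*Both conditions are decidable.*

Lemma 4 shows that the polymorphisms are necessary. The rewritings come from running consistency algorithms on the constraints of Lemma 2. The proof is in the appendix.

## 5 Wild Signatures

Call a structure *functional* if every role name denotes a partial function. Let $\mathrm{FCSP}(\mathfrak B)$ be the set of functional structures that map homomorphically to the finite template $\mathfrak B$. We need a Boolean version of the result of Lutz and Wolter [21], which we prove in the appendix.

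**Lemma 6.** *There is a fixed schema, whose concept names we call labels, with the following property. From a clocked NP-machine for $L\subseteq\{0,1\}^*$, one can compute $\mathfrak B_L$ such that $\mathrm{FCSP}(\mathfrak B_L)$ and $L$ are polynomial-time Turing equivalent. Members of $\mathrm{FCSP}(\mathfrak B_L)$ have at most one label per element, and all such functional structures are members iff $L=\{0,1\}^*$.*

**Lemma 7.** *Let $\Sigma$ be wild, and fix a schema of concept and role names. There are a data schema, a UCQ$^{\neq}$ $\psi$, and polynomial-time maps $\mathrm{enc}$ and $\mathrm{dec}$ such that:*

1. *for every functional $I$, we have $\mathrm{enc}(I)\not\models\psi$ and $\mathrm{dec}(\mathrm{enc}(I))=I$;*
2. *for every $\mathfrak B$, one can compute $Q_{\mathfrak B}\in(\Sigma,\mathrm{BAQ})$ that is false on $D$ iff $D\not\models\psi$ and $\mathrm{dec}(D)\in\mathrm{FCSP}(\mathfrak B)$.*

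*Proof.* Let the given schema have role names $f_1,\dots,f_m$. The data schema contains its concept names and the role names of $\Sigma$. It also contains fresh concept names $\mathsf{Hub}$, $\mathsf{Relay}$, $M_c$, and $\mathsf{Go}_{i,R,c}$, for $1\leq c\leq10$, $1\leq i\leq m$, and $R\in\mathcal C$.

The *routing axioms* are the axioms of $\Sigma$ together with the following:

- $\mathsf{Hub}$ and $\mathsf{Relay}$ are disjoint;
- for each $i$, the concepts $\mathsf{Go}_{i,R,c}$ are pairwise disjoint;
- $\top\sqsubseteq(\leq1\,R.M_c)$ for all $R\in\mathcal C$ and all $c$.

Let $\psi$ express that the data violate these axioms. Put
$$\mathsf{next}_i(C)=\bigsqcup_{R,c}\ \mathsf{Go}_{i,R,c}\sqcap\exists R.(M_c\sqcap C).$$
If $D\not\models\psi$, each element has at most one $i$-next element in this sense. The elements of $\mathrm{dec}(D)$ are the hubs, with their concept names from the given schema. Put $f_i(a,a')$ if a nonempty sequence of $i$-next steps leads from $a$ through relays to $a'$. This structure is functional.

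For $d,d'\in\mathfrak B$, add the following inclusions, with fresh names $A_d$ and $Z_{i,d}$:

- $\mathsf{Hub}\sqsubseteq\bigsqcup_d A_d$;
- $A_d\sqcap B\sqsubseteq\bot$ for each concept name $B$ of the given schema with $B(d)\notin\mathfrak B$;
- $\mathsf{next}_i\big((\mathsf{Hub}\sqcap A_d)\sqcup(\mathsf{Relay}\sqcap Z_{i,d})\big)\sqsubseteq Z_{i,d}$;
- $\mathsf{Hub}\sqcap A_{d'}\sqcap Z_{i,d}\sqsubseteq\bot$ whenever $f_i(d',d)\notin\mathfrak B$.

The query asks for a fresh concept name, so it is true exactly on inconsistent instances. In any model, the $A_d$ yield a homomorphism from $\mathrm{dec}(D)$ to $\mathfrak B$. Conversely, if $D\not\models\psi$, such a homomorphism yields a model on $D$, with the $Z_{i,d}$ interpreted minimally. This proves Point 2.

To encode $I$, make each element a hub with at most one incoming and one outgoing arc. Split the outgoing arc by a binary tree into one branch per outgoing fact. Join the branches of the incoming facts by a binary tree. In the resulting digraph, every other node has indegree 1 and outdegree 2, or the reverse.

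Label the arc ends at these nodes by the roles of the fork or the merge from Definition 1. At hubs, use the first two roles of the fork. Now replace each arc by a path of at least three links with fresh inner elements. Choose its roles along a walk in $G_\Sigma$ between the two prescribed end roles. Such a walk exists because all these roles lie in one strongly connected component, which contains a cycle.

The result obeys $\Sigma$ and has degree at most 3. Mark all new elements as relays. Assign the $M_c$ so that elements at distance at most two differ, which ten colors permit. For each fact $f_i(a,a')$, place markers $\mathsf{Go}_{i,R,c}$ along its route.

These markers do not conflict. By functionality, at most one $i$-route uses the tree leaving a hub. Routes that meet in the tree entering a hub continue together. This proves Point 1. ∎

**Theorem 5.** *Let $\Sigma$ be wild. Every coNP problem is polynomial-time Turing equivalent to a query in $(\Sigma,\mathrm{BAQ})$, and containment is undecidable. If PTime $\neq$ NP, there is no dichotomy, and tractability, FO-rewritability, and datalog$^{\neq}$-rewritability are undecidable. The same holds for $(\Sigma,\mathrm{AQ})$.*

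*Proof.* Write $Q_L$ for $Q_{\mathfrak B_L}$. By Lemmas 6 and 7, it is Turing equivalent to $L$ and hence to the complement of $L$. Ladner's theorem [18] then excludes a dichotomy if PTime $\neq$ NP.

Given a Turing machine, let $L$ contain $x$ iff the machine does not halt on empty input within $|x|$ steps or $x$ encodes a satisfiable formula. If the machine never halts, $Q_L$ says that $\psi$ holds or some hub has two labels. It is then a UCQ$^{\neq}$ and is equivalent to $Q_{\{0,1\}^*}$. If the machine halts, $Q_L$ is coNP-hard and is not contained in $Q_{\{0,1\}^*}$. The undecidability claims follow.

The unary version of $Q_L$ returns all elements of an inconsistent instance and none otherwise, so the same arguments apply. ∎

## 6 Unary Queries

For unary queries, the boundary is recursion. The positive result localizes the effect of the answer variable to boundedly many elements.

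**Theorem 6.** *If $\Sigma$ is non-recursive, every query in $(\Sigma,\mathrm{AQ})$ is in PTime or coNP-complete.*

*Proof.* Let $Q=(\mathbf S,\mathcal O,A(x))$, and take the local problem of Lemma 1. Then $a\notin Q(D)$ iff $D$ has a valid coloring $t$ with $A\notin t(a)$. In particular, $Q$ is in coNP.

Under a coloring $t$, call a counted link $(u,R,v)$ *rare* if $u$ has fewer than $N$ $R$-successors of color $t(v)$. At most $d=|\mathcal C||T|N$ rare links start at any element. In a structure that obeys $\Sigma$, a simple path of counted links gives a walk in $G_\Sigma$, so it has at most $|\mathcal C|$ links. Hence at most $f=2\sum_{i=0}^{|\mathcal C|}d^i$ elements are reachable by rare links from the elements of one fact.

A *kernel* is a structure $F$ with at most $f$ elements and a distinguished element $a$ that occurs in a fact. A *mode* $\mu$ for $F$ consists of a valid coloring $t_\mu$ of $F$ with $A\notin t_\mu(a)$, and an allowed profile $\mu(u)$ for each $u\in F$. This profile must arise from the profile of $u$ in $F$ by possibly increasing counts. There are finitely many kernels and modes up to isomorphism.

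Consider structures that have $F$ as an induced substructure, and write $\oplus$ for their union, taken disjointly outside $F$. Let $K_{F,\mu}$ contain those that have a coloring $t\supseteq t_\mu$ such that:

- all $E_r$ are respected, and all profiles outside $F$ are allowed;
- for each counted link $(u,R,v)$ leaving $F$, the count in $\mu(u)$ for $R$ and $t(v)$ is $N$.

These classes have four properties.

(a) *We have $a\notin Q(D)$ iff $D\in K_{F,\mu}$ for some kernel $F\subseteq D$ with distinguished element $a$ and some $\mu$.* The coloring in the definition is valid by heredity, since the profile of each $u\in F$ is bounded by $\mu(u)$. Conversely, given a valid coloring with $A\notin t(a)$, close the elements of a fact containing $a$ under rare links. Take their actual profiles as $\mu$.

(b) *We have $D\oplus D'\in K_{F,\mu}$ iff both $D$ and $D'$ are in $K_{F,\mu}$.* This is immediate from the definition.

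(c) *If $a$ is not an answer on the sum of $fd+1$ copies of $D$, then $D\in K_{F,\mu}$ for some $\mu$.* Under a witnessing coloring, some copy receives no rare link from $F$. Use this copy, and take the profiles in the sum as $\mu$.

(d) *Each $K_{F,\mu}$ is in PTime or NP-complete.* Delete $F$, and record the facts that connect an element to $F$ by new concept names. Since $\mu$ is fixed, membership becomes a local problem. Its colorable structures obey $\Sigma$, so Theorem 1 and Lemma 5 apply.

Call $\mu$ *maximal* if $K_{F,\mu}$ is not properly contained in any $K_{F,\mu'}$. If $K_{F,\mu}$ is in PTime for all kernels and all maximal modes, then so is $Q$, by (a) and by trying all kernels in the input.

Otherwise, some $K_{F,\mu}$ with $\mu$ maximal is NP-complete. For each $\mu'$ with $K_{F,\mu}\not\subseteq K_{F,\mu'}$, fix $D_{\mu'}\in K_{F,\mu}\setminus K_{F,\mu'}$. Given $D$, let $D^*$ be its sum with all $D_{\mu'}$. We claim that $D\in K_{F,\mu}$ iff $a$ is not an answer on the sum of $fd+1$ copies of $D^*$.

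One direction follows from (a) and (b). For the other, (c) gives $D^*\in K_{F,\mu'}$ for some $\mu'$. By (b) and the choice of the summands, $K_{F,\mu}\subseteq K_{F,\mu'}$. Maximality gives equality, and (b) gives $D\in K_{F,\mu}$. Thus $Q$ is coNP-hard. ∎

ETH states that 3SAT with $v$ variables cannot be solved in time $2^{\varepsilon v}$, for some $\varepsilon>0$.

**Theorem 7.** *If $\Sigma$ is recursive, there is a query $Q\in(\Sigma,\mathrm{AQ})$ that can be evaluated in time $n^{O(\log n)}$ and to whose complement 3SAT with $v$ variables reduces in time $2^{O(\sqrt v)}$. Under ETH, $Q$ is neither in PTime nor coNP-hard.*

*Proof.* We first define a problem on words. Its input is a word $w$ of length $n$ and an equivalence relation $\sim$ on its positions. An *assignment* is a union of equivalence classes.

A word is *well-formed* if it consists of one or more *rows* followed by a list of *clauses*. Each letter of a row carries two bits, and each letter of a clause carries a sign. Flags on letters mark the ends of rows and clauses. An assignment $X$ *satisfies* $w$ if every clause has a positive position in $X$ or a negative position outside $X$.

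Suppose that $X$ meets every row. Reading the two bits at the first $X$-position of each row gives two binary sequences, $\alpha_X$ and $\gamma_X$. A *run* of a sequence is a maximal constant interval. Write $\alpha\prec\alpha'$ if $\alpha'$ changes its value wherever $\alpha$ does, and also inside every run of $\alpha$. Then $\alpha'$ has at least twice as many runs as $\alpha$. Two sequences are *comparable* if they are equal or related by $\prec$.

A pair $X,Y$ of nonempty assignments is a *defect* if one of the following holds:

- $X$ or $Y$ misses a row;
- $\alpha_X,\alpha_Y$ are incomparable, or $\gamma_X,\gamma_Y$ are incomparable;
- $X\cap Y=\emptyset$ and $(\alpha_X,\gamma_X)=(\alpha_Y,\gamma_Y)$.

Call $(w,X,Y)$ *good* if $w$ is not well-formed, or $X,Y$ is a defect, or $X$ satisfies $w$. The good triples form a regular language. The problem asks whether some assignments $X,Y$ make $(w,X,Y)$ good.

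*Upper bound.* Suppose that $w$ is well-formed and has no defect. Then the sequences $\alpha_X$ of single classes $X$ are pairwise comparable, so there are at most $1+\log_2n$ of them. The same holds for the $\gamma_X$. Distinct classes have distinct pairs of sequences, so there are at most $(1+\log_2n)^2$ classes. We can therefore accept if there are more classes, and otherwise try all pairs of assignments. This takes time $n^{O(\log n)}$.

*Lower bound.* Take a 3CNF formula with variables $x_{ij}$, where $0\leq i,j<m$. Write rows numbered $0,\dots,2^m-1$, each listing all variables in the same order. In row $s$, the position of $x_{ij}$ carries bits $i$ and $j$ of $s$. Append the clauses, and let $\sim$ relate positions of the same variable.

If $x_{ij}$ is the first variable in $X$, then $\alpha_X$ and $\gamma_X$ are bits $i$ and $j$ of a binary counter. Different bits of a counter give different, comparable sequences. Disjoint assignments have different first variables. So there is no defect, and the input is accepted iff the formula is satisfiable. Its size is $2^{O(m)}$.

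*The query.* Use the routing axioms of Lemma 7 with a single index, and write $\mathsf{next}$ for the resulting constructor. Add to the data schema an uncounted role $\mathsf{eq}$ and concept names $L_\sigma$ and $L^{\mathrm{last}}_\sigma$ for all letters $\sigma$. Declare these concept names pairwise disjoint.

Take a deterministic automaton that reads triples from right to left and accepts the good ones. Let it have initial state $q_0$ and transition function $\delta$. Use fresh concept names $X$, $Y$, $A$, and $B_q$ for its states $q$. For $z\in\{0,1\}^2$, let $C_z$ be the conjunction that specifies membership in $X$ and $Y$. Add the inclusions
$$C_z\sqsubseteq\forall\mathsf{eq}.C_z,\qquad L^{\mathrm{last}}_\sigma\sqcap C_z\sqsubseteq B_{\delta(q_0,\sigma,z)},\qquad L_\sigma\sqcap C_z\sqcap\mathsf{next}(B_q)\sqsubseteq B_{\delta(q,\sigma,z)},$$
and $B_q\sqsubseteq A$ for each rejecting state $q$. The query is $A(x)$.

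Consistency can be checked in polynomial time. In a consistent instance, follow next steps from $a$. They either spell a word $w$ ending with a last letter or fail to do so. In the second case, $a$ is not an answer. In the first, let $\sim$ relate positions connected by $\mathsf{eq}$-facts.

Every model induces assignments $X,Y$. Conversely, every pair of assignments extends to a model in which the $B_q$ and $A$ are minimal. So $a$ is not an answer iff $(w,\sim)$ is accepted. This gives the upper bound for $Q$. A cycle of $G_\Sigma$ yields arbitrarily long counted paths that obey $\Sigma$, so every input $(w,\sim)$ is represented by an instance of polynomial size. This gives the reduction.

If $Q$ were in PTime, 3SAT could be solved in time $2^{O(\sqrt v)}$. If $Q$ were coNP-hard, it could be solved in quasi-polynomial time. Both contradict ETH. ∎

When the counted roles are functional role names, the qualified restrictions among the routing axioms are redundant. The constructions of Theorems 5 and 7 then stay within $\mathcal{ALCF}$. Taking one sort, we obtain the following.

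**Corollary 1.** *Consider $\mathcal{ALCF}$ with at most $j$ functional role names. If PTime $\neq$ NP, its Boolean atomic queries have a dichotomy iff $j\leq1$. Under ETH, its unary atomic queries have a dichotomy iff $j=0$.*

## 7 Conclusion

For Boolean atomic queries, the classification program of [6] extends to all tame signatures and, unless PTime = NP, to no others. For unary queries, ETH places the boundary of the dichotomy at recursion.

Our results do not cover cyclic conjunctive queries, role hierarchies, nominals, or semantics without unique names. We have not determined the complexity of the decision procedures. It also remains open whether ETH in Theorem 7 can be weakened to PTime $\neq$ NP, using another query, and whether containment of unary queries is decidable over tame signatures.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 1.** Let $N\geq1$ bound the numbers in $\mathcal O$. Let $T$ contain the types realized in models of $\mathcal O$, and let $E_r$ contain the pairs realized on $r$-edges. Allow a profile with color $\tau$ if its concept names belong to $\tau$ and, for each $R\in\mathcal C$, some model has an element of type $\tau$ with at least the listed numbers of $R$-successors. This problem is hereditary. It is computable because concept satisfiability in $\mathcal{ALCQI}$ is decidable [22]. Every model of $\mathcal O$ and $D$ induces a valid coloring.

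Conversely, let $t$ be valid. Process each element $a$ and each role $R$ as follows. Choose a countable model with an element $d$ of type $t(a)$. If $R$ is counted, choose $d$ to witness the $R$-part of the profile of $a$. For each type $\tau$, add fresh $R$-successors of type $\tau$ until $a$ has at least as many as $d$, adding no more than necessary. Each fresh element has a single link, realized in a model, so its profile is allowed. Process the fresh elements in the same way, and interpret concept names according to the types.

For counted $R$, the numbers of $\tau$-successors of $a$ and $d$ are now equal, or both are at least $N$. For uncounted $R$, every successor type of $d$ occurs at $a$, and every successor type of $a$ occurs next to $t(a)$ along $R$ in some model. Moreover, only restrictions with $n=1$ occur for such $R$. In both cases, a subconcept $(\geq n\,R.C)$ belongs to $t(a)$ iff at least $n$ $R$-successors have $C$ in their type. By induction on concepts, every element realizes its type. So the structure is a model of $\mathcal O$. ∎

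### B Proofs for Section 4

A *local embedding* is a homomorphism that is injective on the $R$-successors of each element, for each $R\in\mathcal C$. Since $\Pi_Q$ is hereditary, valid colorings pull back along local embeddings. The maps $h_\beta$ are local embeddings.

**Proof of Theorem 4, Point 1.** The condition is decidable as in Theorem 1. If it fails, apply Lemma 4 to the identities of (F2). A datalog$^{\neq}$-rewriting of $Q$ would define the resulting CSP in finite-variable infinitary logic, contradicting (F2).

Suppose that it holds. We simulate singleton arc consistency on the constraints of Lemma 2. For $X,Y\in P$, the predicate $N_X(a)$ says that $X$ is excluded at $a$. The predicate $N_{X,Y}(a,c)$ says that $Y$ is excluded at $c$ under the assumption that $a$ has value $X$. Use the following rules, with variables ranging over the active domain:

1. $N_{X,Y}(a,a)$ whenever $X\neq Y$, and $N_{X,Y}(a,c)\leftarrow N_Y(c)$.
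2. $N_X(a)\leftarrow\bigwedge_Y N_{X,Y}(a,c)$.
3. $\mathsf{goal}\leftarrow\bigwedge_X N_X(a)$, and $\mathsf{goal}\leftarrow\varphi_\Sigma$.
4. Let $h$ be a local embedding of a block $\beta$ with at most one cycle, and let $v\in\beta$. Derive $N_{X,Y}(a,h(v))$ if every $Z\in\rho_\beta$ with $Z(v)=Y$ has an element $u$ with $N_{X,Z(u)}(a,h(u))$.

If $t$ is a valid coloring, induction shows that neither $N_{\{t(a)\}}(a)$ nor $N_{\{t(a)\},\{t(c)\}}(a,c)$ is ever derived. So the rules are sound. On instances that obey $\Sigma$, Lemma 5 shows that they perform all steps of singleton arc consistency. They are complete by Lemma 2 and (F2), applied to the finitely many relations used in a given instance.

It remains to express rule 4 by a finite program. Fix $X$ and $Y$, and treat $a$ as a parameter. The premises form an MSO-definable class of blocks with a distinguished element and with unary labels for excluded values. Each such block consists of trees attached to a core, which is formed by the distinguished element, the cycle if present, and a path between them.

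Working upward in these trees, retain at each element only boundedly many attached subtrees of each MSO type of the relevant quantifier rank. A sufficiently large bound preserves the type of the block. The smaller block is a substructure of the original one, so premises of bounded degree suffice.

Add an inequality fact between any two distinct $R$-successors of an element, for $R\in\mathcal C$. Since the degree is bounded, this gives an MSO-definable class of bounded treewidth. Its homomorphisms are the required local embeddings. A datalog$^{\neq}$ program finds them by running a tree automaton on tree decompositions of the premises, with one predicate per state holding the image of the current bag. ∎

**Proof of Theorem 4, Point 2.** We first show that critical cacti have bounded degree. They are connected. Removing an element $a$ leaves branches, all but at most one of which are attached by a single link $(a,R,c)$. The *kind* of such a branch consists of $R$ and the set of color pairs for $a,c$ that extend validly to the branch, ignoring the profile of $a$.

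Suppose that more than $N|T|$ branches have the same kind. Delete one and color the rest. Some $N$ of the remaining branches of this kind have the same color at their attaching element. The deleted branch can be restored with that color without changing the profile of $a$. This is a contradiction, and the degree bound follows.

Assume now that $Q$ is FO-rewritable. For each arity, total symmetry is a finite system of height-one identities. Lemma 4 and (F3) therefore give the polymorphisms.

If there were infinitely many critical cacti, some critical $D$ would have facts $e,e'$ arbitrarily far apart. Keeping isolated elements, compare the disjoint unions
$$D\uplus(D-e-e')\qquad\text{and}\qquad(D-e)\uplus(D-e').$$
The first is not colorable, and the second is. For any fixed radius, they have the same multiset of neighborhood types once $e$ and $e'$ are far enough apart. This contradicts the Hanf locality of FO [20].

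Conversely, assume both conditions, and let $D$ obey $\Sigma$ without being colorable. By (F3), arc consistency refutes the constraints of Lemma 2. Hence some finite subtree of the universal cover of their incidence multigraph is unsatisfiable. Glue together the blocks of this subtree. Each element is inner in at most one block, so the result is a cactus with a local embedding into $D$. It is not colorable, since a valid coloring would give a solution by singletons. It therefore contains a critical cactus.

Thus $Q$ holds iff $\varphi_\Sigma$ holds or one of the finitely many critical cacti embeds locally. This is a UCQ$^{\neq}$.

Finally, critical cacti form an MSO-definable class of treewidth at most 2, so finiteness is decidable by (F4). The polymorphisms exist iff some map $s$ from nonempty subsets of $P$ to $P$ satisfies
$$\big(s(\{Z(v)\mid Z\in\rho\})\big)_{v\in\beta}\in\rho_\beta$$
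for all $\beta$ and all nonempty $\rho\subseteq\rho_\beta$. Indeed, such a map defines polymorphisms of all arities. Conversely, one of the finitely many maps $s$ is induced in infinitely many arities.

The lists of projections that occur here are MSO-definable: every listed value must extend to a tuple of $\rho_\beta$ within the lists. So (F4) decides the condition for each $s$. ∎

### C Proofs for Section 5

**Proof of Lemma 6.** We describe guesses of unary predicates subject to rules with tree-shaped bodies. These are expressible in $\mathcal{ALC}$. By [6], one can therefore compute a template $\mathfrak B_L$ to which a structure maps iff suitable guesses exist. We consider only functional structures.

The role names are $e,w,n,s$, for the four directions. A label consists of a symbol from $\{0,1,\Box\}$ and four flags: left, right, bottom, and top. Two labels on one element are forbidden.

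*Testing equalities.* Consider the partial maps
$$u_1(x)=w(e(x)),\qquad u_2(x)=s(n(x)),\qquad u_3(x)=e(n(w(s(x)))).$$
Guess one of seven colors at each element, and derive $T_i(x)$ if $x$ and $u_i(x)$ have the same color. Then $T_i(x)$ is forced whenever $u_i(x)=x$. The remaining pairs $(x,u_i(x))$ form a loopless digraph of outdegree at most 3, which is 7-colorable. So some guess forces no other $T_i$-facts. All later rules use the $T_i$ positively in their bodies. We may therefore read $T_i(x)$ as $u_i(x)=x$.

Put $H(x,y)$ for $T_1(x)\wedge e(x,y)$, and $V(x,y)$ for $T_2(x)\wedge n(x,y)$. Both are partial injections. In the tree-shaped condition
$$H(x,y)\wedge V(y,z)\wedge T_3(z)\wedge V(x,u)\wedge H(u,z'),$$
we have $z'=u_3(z)=z$. So this condition says exactly that the square at $x$ closes.

*Finding pictures.* A *picture* is a labeled rectangle whose flags mark its four borders correctly. An *occurrence* maps it into the input, preserving labels and sending horizontal and vertical steps to $H$ and $V$. Walking backward from a cell to the left and bottom flags determines its coordinates and the lower left corner. That corner determines the occurrence. Hence occurrences are injective and pairwise disjoint, and they can be listed in polynomial time.

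Derive $Y(x)$ for a labeled element $x$ if all of the following hold:

- If $x$ is not flagged right, it has an $H$-successor in $Y$ that is not flagged left and has the same top and bottom flags.
- If $x$ is not flagged top, it has a $V$-successor in $Y$ that is not flagged bottom and has the same left and right flags.
- If $x$ has neither flag, the square at $x$ closes.

By induction, each such $x$ is the lower left corner of a rectangle that extends to right and top flags. In the third case, the rectangles at the two successors agree on their overlap, since both contain the unique rectangle at $z$. Thus the elements of $Y$ flagged left and bottom are exactly the corners of occurrences. Propagating a mark from them up to the right and top borders marks exactly the cells of occurrences.

*Running the machine.* Choose an equivalent one-tape NP-machine whose head movements and running time depend only on the input length, and which accepts or rejects only in its last step. Call a picture *bad* if its bottom row spells $x\Box^j$, it is large enough to contain the runs on $x$, and $x\notin L$.

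On marked cells, use the usual local tiling rules to guess one of two things. The first is a blank followed by a nonblank in the bottom row. The second is an initial part of a run, continued until it halts or leaves the rectangle, that contains no rejecting state. A picture admits such a guess iff it is not bad.

So $\mathrm{FCSP}(\mathfrak B_L)$ consists of the functional structures with at most one label per element in which no bad picture occurs. Membership is decidable with one query to $L$ per occurrence. Conversely, $x\in L$ iff a sufficiently large picture with bottom row $x\Box^j$, viewed as a structure, is a member. Finally, bad pictures exist iff $L\neq\{0,1\}^*$. ∎
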